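# The Worst-Case Gap of the COCA Relaxation and Matching Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soloveychik and Wiesel proposed to estimate a structured $p\times p$ shape matrix by minimizing the residual of Tyler's equation over a convex set. They relaxed this Generalized Method of Moments (GMM) program to a convex program, COCA, which is exact when there is no structure. We determine how far this exactness extends for finite, worst-case samples. If the feasible matrices have condition number at most $\kappa$, the largest possible ratio of the GMM and COCA values is exactly $\kappa(p-1)$ in the spectral norm and $\sqrt{1+\kappa^2(p-1)}$ in the Frobenius norm. We then show that, unless P = NP, no polynomial-time algorithm improves on these approximation ratios by more than an absolute constant. This holds for Toeplitz and banded matrices and for a single prescribed zero, whenever $\kappa\ge2$ is polynomially bounded in $p$. It extends to every orthogonally invariant norm. Without a bound on the condition number, GMM over these structures is NP-hard to approximate within any polynomial factor.

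## 1. Introduction

Tyler's estimator [3] is a standard tool for covariance estimation with heavy-tailed data. It is defined by a fixed point equation, and its distribution does not depend on the radial part of an elliptical population. Its finite sample behavior is now well understood when nothing is known about the shape matrix [8, 9].

In many applications the shape matrix is known to be Toeplitz or banded, and Tyler's equation then usually has no solution of the required form. Soloveychik and Wiesel [1, 2] proposed to minimize the norm of its residual instead. This GMM program is not convex, so they introduced the relaxation COCA. They showed that COCA is exact in the unstructured case and consistent in the structured case. Two questions remain: how tight is the relaxation for a finite structured problem, and can another tractable method solve GMM better?

We answer both in the worst case over samples. Theorem 1 bounds the approximation ratio of COCA and finds its exact gap in every Schatten norm. Theorem 2, the main result, shows that improving this ratio beyond a constant factor is NP-hard for Toeplitz, banded and several other structures. For matrices of condition number at most $\kappa$, with $2\le\kappa\le p^{O(1)}$, the results are as follows. Here $c_0>0$ is an absolute constant.

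| Norm | Exact worst-case gap of COCA | NP-hard approximation ratio |
|---|---|---|
| Spectral | $\kappa(p-1)$ | $c_0\,\kappa p$ |
| Frobenius | $\sqrt{1+\kappa^2(p-1)}$ | $c_0\,\kappa\sqrt p$ |
| Nuclear | $1+\kappa$ | $c_0\,\kappa$ |

The lower bound concerns all polynomial-time algorithms, including any strengthened relaxation of polynomial size. It also shows that the exactness theorem of [1] is fragile: one linear equation turns an exactly solvable program into one that cannot be approximated within any polynomial factor.

We first formulate the problem and review the existing solutions. We then compute the gap of COCA, prove the hardness result, and discuss its scope.

We write $\|\cdot\|_q$ for the Schatten $q$-norm, so that $\|\cdot\|_\infty$ is the spectral norm. The Euclidean norm of a vector is $|x|$, and $e_j$ are the coordinate vectors. The positive and negative parts of a symmetric matrix are $R_+,R_-\succeq0$.

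## 2. Problem Formulation

Let $x_1,\dots,x_n\in\mathbb R^p$ be nonzero samples, with $p\ge2$. For $C\succ0$ put

$$f(C)=\frac pn\sum_{i=1}^n\frac{x_ix_i^T}{x_i^TC^{-1}x_i},\qquad R(C)=C-f(C).$$

Tyler's equation is $R(C)=0$. The map $R$ is homogeneous of degree one and satisfies

$$\operatorname{Tr}\big(C^{-1}R(C)\big)=0.\tag{1}$$

For a convex set $\mathcal S$ of positive semidefinite matrices, let $\mathcal S_1$ consist of its positive definite members of unit trace. The GMM program of [1] is

$$\mathrm{GMM}(\mathcal S)=\inf_{C\in\mathcal S_1}\|R(C)\|.\tag{2}$$

We denote by $\mathcal S^\kappa$ the convex set of those $C\in\mathcal S$ with $sI\preceq C\preceq\kappa sI$ for some $s>0$.

Throughout, $\|\cdot\|$ is an orthogonally invariant norm, that is, a symmetric gauge function of the singular values. It is normalized by $\|e_1e_1^T\|=1$. Such a norm is monotone in the singular values [11], and

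$$\|X\|_\infty\le\|X\|\le\|X\|_1,\qquad \frac{\|I\|}{p}\|X\|_1\le\|X\|\le\|I\|\,\|X\|_\infty.\tag{3}$$

The lower bound in terms of $\|X\|_1$ follows by averaging cyclic shifts of the singular values. Our results are governed by the quantity

$$\Gamma=\kappa p/\|I\|\ \ge\ \kappa .$$

It equals $\kappa p^{1-1/q}$ for the Schatten $q$-norm.

The hardness result applies to the following structures. A family of convex cones $\mathcal S$, one for each $p\equiv2\pmod4$, is **admissible** if there is an orthonormal basis $b_1,\dots,b_p$, computable to any number of bits in polynomial time, with two properties:

- **(A1)** Every $C\in\mathcal S$ satisfies $b_1^TCb_1=b_2^TCb_2$.
- **(A2)** $\mathcal S$ contains $\sum_{j=1}^{p/2}s_j\,(b_{2j-1}b_{2j-1}^T+b_{2j}b_{2j}^T)$ for all $s_j>0$.

The main examples are:

- **Toeplitz, or symmetric circulant.** Let $b_1,b_2$ be the normalized indicators of the odd and even positions. Shift invariance gives (A1). Let the other pairs be the normalized cosine and sine vectors with frequencies $2\pi j/p$, $1\le j<p/2$. The projector onto each pair is symmetric circulant, which gives (A2).
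- **Banded, or any pattern of off-diagonal zeros.** If $C_{uv}=0$ is prescribed, take $b_{1,2}=(e_u\pm e_v)/\sqrt2$ and complete the basis with coordinate vectors. The matrices in (A2) are then diagonal. This covers every bandwidth from $0$ to $p-2$, and also a single prescribed zero.
- **One equality of variances.** For $\{C\succeq0:C_{11}=C_{22}\}$, take $b_j=e_j$.

## 3. Existing Solutions

### 3.1 COCA

The relaxation of [1] replaces the coefficients in $f(C)$ by variables that are bounded above by them:

$$\mathrm{COCA}(\mathcal S)=\inf\Big\{\Big\|C-\frac1n\sum_i d_ix_ix_i^T\Big\|:\ C\in\mathcal S_1,\ \ 0\le d_i\le\frac{p}{x_i^TC^{-1}x_i}\Big\}.\tag{4}$$

The upper bounds are the linear matrix inequalities $d_ix_ix_i^T\preceq pC$, so the program is convex. Without structure, and for $n>p$ samples in general position, COCA returns Tyler's estimator [1, 2]. The proof uses the fact that $C\preceq f(C)$ forces equality [4]. Theorem 1 below is a quantitative form of that argument.

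### 3.2 Likelihood and two-step methods

Sun, Babu and Palomar [5] find stationary points of Tyler's likelihood under convex constraints. Mériaux et al. [6] fit the structure to Tyler's estimate and obtain asymptotic efficiency. Under group symmetry the likelihood is geodesically convex [7]. Non-convexity of the Gaussian likelihood under linear constraints is studied in [10].

These works optimize objectives other than (2). We know of no earlier finite sample bound on the gap between (2) and (4), and of no hardness result for (2).

## 4. The Gap of COCA

For $1\le q<\infty$ define

$$\gamma_q=\big(1+\kappa^q(p-1)^{q-1}\big)^{1/q},\qquad \gamma_\infty=\kappa(p-1).$$

**Theorem 1.** *Let $\kappa\ge1$, and suppose that $\mathcal S_1$ is nonempty and all its members have condition number at most $\kappa$. For every sample and every minimizer $\hat C$ of (4),*

$$\mathrm{COCA}(\mathcal S)\le\mathrm{GMM}(\mathcal S)\le\|R(\hat C)\|\le(1+\Gamma)\,\mathrm{COCA}(\mathcal S).$$

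*For the Schatten $q$-norm, $1+\Gamma$ can be replaced by $\gamma_q$. If $\mathcal S$ is the set of diagonal matrices of condition number at most $\kappa$, the supremum of $\mathrm{GMM}/\mathrm{COCA}$ over samples with $\mathrm{COCA}>0$ equals $\gamma_q$.*

*Proof.* The first two inequalities are immediate. Let $(C,d)$ be feasible in (4), and put $R=R(C)$ and $Z=C-\frac1n\sum_id_ix_ix_i^T$. Since $R\preceq Z$, Weyl's inequality gives $\|R_+\|\le\|Z\|$. By (1), $\operatorname{Tr}(C^{-1}R_-)=\operatorname{Tr}(C^{-1}R_+)$, and therefore

$$\|R_-\|\le\|R_-\|_1\le\kappa\|R_+\|_1 .$$

Now (3) gives $\|R\|\le\|R_+\|+\|R_-\|\le(1+\Gamma)\|Z\|$.

By (1), $R_+$ has rank at most $p-1$. Hence $\|R_-\|_q\le\kappa(p-1)^{1-1/q}\|R_+\|_q$. Since $R_+$ and $R_-$ have orthogonal ranges, $\|R\|_q\le\gamma_q\|Z\|_q$.

For sharpness, give a vector that occurs $\nu$ times in the sample the *weight* $\nu p/n$. Any positive rational weights with sum $p$ can be realized in this way. Let $\pi(t)=t/(1+t)$ and choose a rational $s>\kappa$. Use the following vectors, for $j=2,\dots,p$:

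- $e_1+e_j$ and $e_1-e_j$, each with weight $1/(2p)$;
- $e_j$, with weight $1-\pi(s)/p$;
- $e_1$, with weight $1-(p-1)(1-\pi(s))/p$.

The weights sum to $p$. For $C=\operatorname{diag}(c_1,\dots,c_p)\in\mathcal S_1$, the residual is diagonal, with

$$R_{jj}=c_jr_j\quad(j\ge2),\qquad R_{11}=-c_1\sum_{j\ge2}r_j,\qquad r_j=\frac{\pi(s)-\pi(c_1/c_j)}{p}.$$

We have $r_j\ge a:=(\pi(s)-\pi(\kappa))/p>0$, with equality for all $j$ at $C_*=\operatorname{diag}(\kappa,1,\dots,1)/(\kappa+p-1)$.

Let $s\downarrow\kappa$, so that $a\to0$. At $C_*$, COCA can cancel $R_{11}$ by lowering the $d_i$ of the copies of $e_1$, whose weight exceeds $1/p\ge(p-1)a$. Thus

$$\mathrm{COCA}\le\frac{a\,(p-1)^{1/q}}{\kappa+p-1}.$$

The GMM value is at most $\|R(C_*)\|_q\to0$, and $c_j\ge1/(\kappa p)$ on $\mathcal S_1$. So along GMM minimizers every $r_j$ tends to zero, and these minimizers converge to $C_*$. Using $r_j\ge a$, we get

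$$\mathrm{GMM}\ge(1-o(1))\,\frac{a\,\|\operatorname{diag}(\kappa(p-1),1,\dots,1)\|_q}{\kappa+p-1}.$$

The ratio of the two bounds tends to $\gamma_q$. ∎

## 5. Hardness of Approximation

Write $\mathrm{GMM}_\infty$ for (2) with the spectral norm. Samples are in *general position* if any $p$ of them are linearly independent.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal S$ be admissible, and let $\kappa=\kappa(p)\ge2$ be an integer that is polynomially bounded and computable in polynomial time. Given $n>p$ rational samples in general position and a rational $t>0$, it is NP-hard to distinguish between*

$$\mathrm{GMM}_\infty(\mathcal S^\kappa)\le t\qquad\text{and}\qquad\mathrm{GMM}_\infty(\mathcal S)>c_0\,\kappa p\,t .$$

An algorithm has *ratio* $r$ if it returns a number between $\mathrm{GMM}$ and $r\cdot\mathrm{GMM}$, or a feasible rational matrix whose objective lies in this range.

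**Corollary.** *Let $\mathcal S$ and $\kappa$ be as in Theorem 2, and suppose that P ≠ NP. For any orthogonally invariant norm, no polynomial-time algorithm has ratio $c_0\Gamma$ for $\mathrm{GMM}(\mathcal S^\kappa)$. None has ratio $p^{a}$ for $\mathrm{GMM}(\mathcal S)$, for any constant $a$.*

*Proof.* By (3), both values are at most $\|I\|t$ in the first case of Theorem 2. In the second case both exceed $c_0\kappa pt=c_0\Gamma\|I\|t$. So a number within ratio $c_0\Gamma$ of either value decides between the cases. If a matrix $C$ is returned, it suffices to test whether $\|R(C)\|_\infty\le c_0\kappa pt$. For the last claim, choose $\kappa\ge p^a/c_0$ and recall that $\Gamma\ge\kappa$. ∎

For Toeplitz matrices and zero patterns, the problem in Theorem 2 is solvable in polynomial time if $c_0$ is replaced by $1$. Indeed, by Theorem 1 the two cases then give $\mathrm{COCA}(\mathcal S^\kappa)\le t$ and $\mathrm{COCA}(\mathcal S^\kappa)>tp/(p-1)$. The ellipsoid method separates these [14].

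The rest of the section proves Theorem 2. We work in the basis $b_1,\dots,b_p$ until the last step. The idea is to encode truth values in $p-2$ small diagonal entries, whose own residuals are small in every encoding. Violated constraints then add up in the residuals of two large diagonal entries, which (A1) forces to be equal.

### 5.1 A gap problem

Call a triple of literals *satisfied* if exactly one of them is true.

**Lemma 1.** *There is $\alpha>0$ for which the following problem is NP-hard. The input has $m$ Boolean variables and at most $m$ distinct triples of literals. Each triple involves three different variables, and each variable occurs in at most five triples. The task is to distinguish yes-instances, where some assignment satisfies every triple, from no-instances, where every assignment fails on at least $\alpha m$ triples.*

*Proof.* We use the following consequence of the PCP theorem, due to Feige [12, Prop. 2.1.2]. Consider 3CNF formulas with three different variables in each clause and exactly five occurrences of each variable. For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon$ fraction of the clauses.

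We apply the standard gadget for Schaefer's one-in-three problem [13]. Replace each clause $z_1\vee z_2\vee z_3$ by the triples

$$(\neg z_1,u_1,u_2),\qquad(z_2,u_2,u_3),\qquad(\neg z_3,u_3,u_4),$$

with four new variables. These triples can all be satisfied exactly when the clause is true. A formula with $v$ variables gives $m=23v/3$ variables and $5v$ triples, so we may take $\alpha=5\varepsilon/23$. ∎

We may assume that $m$ exceeds a large absolute constant. All constants in $O(\cdot)$ below are absolute.

Set $p=4m+2$. Call coordinates $1,2$ *hubs* and the other $4m$ coordinates *leaves*. Assign the pairs $(3,4),(5,6),\dots$ to the $2m$ literals. We identify a literal with the first leaf of its pair and call the second leaf its *twin*.

Each leaf $\ell$ carries a number $y_\ell>0$, and we write $y_E=\sum_{\ell\in E}y_\ell$. An assignment is *encoded* by $y_\ell=2$ on the true literals and their twins, and $y_\ell=1$ elsewhere.

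Let $\mathcal E$ consist of the following sets, each with targets $u_E,v_E$:

- the singleton of each literal, with $(u_E,v_E)=(1,2)$;
- the two literals of each variable, with $u_E=v_E=3$;
- each triple, with $u_E=v_E=4$.

Then $|\mathcal E|\le4m$, and each leaf lies in at most seven of these sets. For an integer $A$, define

$$\varphi_E(t)=\frac{(t-u_E)^2(t-v_E)^2}{\prod_{a=1}^4(1+a^2t)},\qquad\Psi(y)=A\sum_{E\in\mathcal E}\varphi_E(y_E).$$

Partial fractions give

$$A\varphi_E(t)=\frac A{576}+\sum_{a=1}^4\frac{\beta_{E,a}}{1+a^2t}.\tag{5}$$

**Lemma 2.** *There is an absolute constant $A$ such that all $\beta_{E,a}$ are integers and, in every no-instance, $\Psi(y)\ge15m$ for all positive $y$.*

*Proof.* Call $E$ *good* if $y_E$ is at distance less than $1/4$ from one of its targets. There are only three different functions $\varphi_E$. Each is continuous on $[0,\infty)$, vanishes only at its targets and has a positive limit at infinity. Hence $\varphi_E(y_E)\ge\varphi_0$ whenever $E$ is not good, for an absolute $\varphi_0>0$.

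Suppose that the two singletons and the pair of a variable are good. Round the values of its two literals to $\{1,2\}$. The rounded sum differs from $3$ by less than $3/4$, so it equals $3$, and this defines a truth value. Assign the remaining variables arbitrarily.

If a triple is good and its three variables were rounded, its rounded sum differs from $4$ by less than $1$. The triple is then satisfied. Each set that is not good affects at most five triples, so there are at least $\alpha m/5$ such sets. Take $A\ge75/(\alpha\varphi_0)$ that clears the denominators in (5). ∎

### 5.2 The samples

Put

$$k=\lfloor\sqrt{\kappa/2}\rfloor,\qquad M=(pk)^4,\qquad\delta=M^{-14},\qquad T=2+3m/k^2 .$$

Then $2k^2\le\kappa<8k^2$ and $2\le T\le p$.

A *star* $(h,E,a,\lambda)$ consists of the $2^{|E|}$ vectors

$$e_h+\frac ak\sum_{\ell\in E}\pm e_\ell,$$

each with weight $\delta\lambda2^{-|E|}$. Here $h$ is a hub and $E$ is a set of leaves. We use three kinds:

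- **Logic stars** $(h,E,a,|\beta_{E,a}|)$ for $E\in\mathcal E$ and $a=1,\dots,4$. We take $h=1$ if $\beta_{E,a}>0$ and $h=2$ otherwise.
- **Upper barriers** $(1,\{\ell\},\sqrt M,M)$, one for every leaf.
- **Lower barriers** $(2,\{\ell\},1/M,M^2)$, one for every leaf.

The barriers will keep the diagonal entries of the leaves from being too large or too small. The sum of all the $\lambda$ is

$$\Lambda=4m(M+M^2)+O(m)\le M^3.$$

Finally, we add each coordinate vector $e_j$ with weight $1-\delta\mu_j$, where $\mu_j$ is chosen below.

Consider a diagonal matrix $D$ with

$$D_{11}=D_{22}=c,\qquad D_{\ell\ell}=\frac{c}{k^2y_\ell}.\tag{6}$$

Every vector of a star has $x^TD^{-1}x=(1+a^2y_E)/c$, and the signs cancel all off-diagonal terms. So $R(D)$ is diagonal, with

$$R(D)_{jj}=\delta D_{jj}\big(\mu_j-G_j(y)\big),\tag{7}$$

where

$$G_h(y)=\sum_{\text{stars with hub }h}\frac{\lambda}{1+a^2y_E},\qquad G_\ell(y)=\sum_{\text{stars with }\ell\in E}\frac{\lambda a^2y_\ell}{1+a^2y_E}.$$

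Introduce the positive functions

$$U(y)=\frac{M}{1+My}\le\frac1y,\qquad V(y)=\frac{y}{1+y/M^2}\le y .$$

The upper barrier of $\ell$ adds $U(y_\ell)$ to $G_1$ and $M-U(y_\ell)$ to $G_\ell$. The lower barrier adds $M^2-V(y_\ell)$ to $G_2$ and $V(y_\ell)$ to $G_\ell$.

Each term of $G_1$ and $G_2$ depends on a single $y_E$. Define $\mu_1,\mu_2$ by substituting the following values in these terms:

- $y_E=3$ for all pairs and $y_E=4$ for all triples;
- in the terms with $|E|=1$, the value $1$ for half of the literals and half of the twins, and the value $2$ for the other halves.

These numbers can be computed without knowing whether the instance is satisfiable. If $y$ encodes a satisfying assignment, then $G_h(y)=\mu_h$ for both hubs.

For every leaf set $\mu_\ell=\mu:=(\Lambda-\mu_1-\mu_2)/(4m)$. Then the total weight is exactly $p$, and

$$\mu_1=O(m),\qquad\mu_2=4mM^2+O(m),\qquad\mu=M+O(1).\tag{8}$$

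In particular, all weights are positive.

The weights have a common denominator $N=M^{O(1)}$. Apart from $\delta^{-1}$, $m$ and constants, the only factors needed are $1+M$, $1+2M$, $M^2+1$ and $M^2+2$. Repeating a vector of weight $w$ exactly $Nw$ times gives a sample $x_1,\dots,x_n$ of polynomial size $n=pN$. Every $x_i$ has an entry equal to $1$, and its nonzero entries have absolute value at least $1/(kM)$.

By (5) and the definition of $\mu_1,\mu_2$, every positive $y$ satisfies

$$\begin{aligned}(G_1-\mu_1)-(G_2-\mu_2)&=\Psi(y)+\sum_\ell(U+V)(y_\ell)-2m\big[(U+V)(1)+(U+V)(2)\big]\\&\ge\Psi(y)-9m+\sum_\ell U(y_\ell).\end{aligned}\tag{9}$$

We must allow for rounding. From now on, let $\tilde x_i$ be **any** vectors with $|\tilde x_i-x_i|\le\delta^3$, and let $\tilde f,\tilde R$ be the corresponding maps.

**Lemma 3.** *Let $C\succ0$ have trace at most $p$ and diagonal part $D$. Suppose that $D\succeq M^{-5}I$ and that $H=D^{-1/2}CD^{-1/2}-I$ satisfies $\|H\|_\infty\le\theta:=M^{-8}$. Then $\|\tilde f(C)-f(D)\|_\infty\le\delta/M$.*

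*Proof.* We have $|x|^2/(x^TC^{-1}x)\le p$ for all $x\neq0$. So samples of total weight $w$ contribute a matrix of trace at most $pw$ to $f(C)$. The same holds for $D$.

The diagonal of $H$ is zero, and $(I+H)^{-1}=I-H+H^2(I+H)^{-1}$. Therefore

$$(C^{-1})_{jj}=\frac{1+O(\theta^2)}{D_{jj}},\qquad x^TC^{-1}x=(1+O(\theta))\,x^TD^{-1}x .$$

Apply the first estimate to the coordinate vectors and the second to the stars. This gives

$$\|f(C)-f(D)\|_\infty=O(\theta^2p+\theta\,\delta\Lambda p)=O(\delta p/M^2).$$

Next, $\frac12M^{-5}I\preceq C\preceq pI$ and $|x_i|\ge1$. Replacing $x_i$ by $\tilde x_i$ thus changes $x_i^TC^{-1}x_i$ by a factor $1+O(\delta^3M^3)$. It changes $x_ix_i^T$ by at most $3\delta^3|x_i|^2$ in spectral norm. Hence $\|\tilde f(C)-f(C)\|_\infty=O(\delta^3M^3p^2)$. The two errors sum to at most $\delta/M$ for large $m$. ∎

### 5.3 Yes-instances

**Lemma 4.** *In a yes-instance there is a diagonal matrix $D$ of trace $T$ and condition number $2k^2$, constant on each pair $(2j-1,2j)$, with $\|\tilde R(D)\|_\infty\le K\delta/k^2$. Here $K$ is an absolute integer constant.*

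*Proof.* Let $y$ encode a satisfying assignment, and take $c=1$ in (6). There are $2m$ leaves with $D_{\ell\ell}=1/k^2$ and $2m$ with $D_{\ell\ell}=1/(2k^2)$. This gives the trace and the condition number.

By (7), the residual $R(D)$ vanishes at both hubs. Each leaf lies in $O(1)$ logic stars, so $G_\ell(y)=M+O(1)$. By (7) and (8), $|R(D)_{\ell\ell}|=O(\delta/k^2)$. Lemma 3 with $C=D$ adds an error of at most $\delta/M\le\delta/k^2$. ∎

### 5.4 No-instances

The next bound covers all positive definite matrices with equal hub entries, including non-diagonal and arbitrarily ill-conditioned ones.

**Lemma 5.** *In a no-instance, every $C\succ0$ with $C_{11}=C_{22}$ and $\operatorname{Tr}C=T$ satisfies $\|\tilde R(C)\|_\infty\ge\delta p/20$.*

*Proof.* Put $c=C_{11}$ and $\rho=\|\tilde R(C)\|_\infty$, and suppose that $\rho<\delta p/20$. With $\eta=2\delta^3kM$, define

$$g_i=(1-\eta)\frac{p/n}{\tilde x_i^TC^{-1}\tilde x_i},\qquad F=\sum_ig_ix_ix_i^T .$$

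The lower bound on the nonzero entries of $x_i$ gives $(1-\eta)x_{ij}^2\le\tilde x_{ij}^2$. The Cauchy–Schwarz inequality gives $\tilde x_{ij}^2\le C_{jj}\,\tilde x_i^TC^{-1}\tilde x_i$. Consequently,

$$g_ix_{ij}^2\le\frac pn\,C_{jj}\qquad\text{for all }i,j.\tag{10}$$

Also $\|(1-\eta)x_ix_i^T-\tilde x_i\tilde x_i^T\|_\infty=O(\eta)|\tilde x_i|^2$. Hence $\|F-\tilde f(C)\|_\infty=O(\eta p^2)\le\delta^2$, and

$$\|C-F\|_\infty\le\delta p.\tag{11}$$

*Step 1: the leaves are not too large.* Fix a leaf $\ell$. By (10), the copies of $e_\ell$ contribute at most $(1-\delta\mu)C_{\ell\ell}$ to $F_{\ell\ell}$. For a vector in a star, (10) at its hub gives $g_i\le cp/n$. So the stars contribute at most

$$\frac{\delta c}{k^2}\sum_{\text{stars with }\ell\in E}\lambda a^2=\frac{\delta c}{k^2}\big(M^2+O(1)\big).$$

Thus (11) gives $\mu C_{\ell\ell}\le p+ck^{-2}(M^2+O(1))$. By (8),

$$C_{\ell\ell}\le\frac{2p}{M}+\frac{2Mc}{k^2}.\tag{12}$$

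Sum over the leaves and use $2p^2/M\le1$. This yields $2\le T\le1+2pMc$, so

$$c\ge\frac1{2pM}.\tag{13}$$

*Step 2: the leaves are not too small.* Fix a leaf $\ell$ and consider $F_{22}$. For the lower barrier of $\ell$, apply (10) at coordinate $\ell$. For all other samples, apply it at coordinate $2$. We obtain

$$F_{22}\le(1-\delta\mu_2)c+\delta\,O(m)\,c+\delta(4m-1)M^2c+\delta k^2M^4C_{\ell\ell}.$$

By (8), (11) and (13),

$$k^2M^4C_{\ell\ell}\ge\big(M^2-O(m)\big)c-p\ge\frac{M}{4p}-p\ge1 .$$

Together with (13), this shows that every diagonal entry of $C$ is at least $M^{-5}$.

*Step 3: $C$ is nearly diagonal.* Only the stars contribute to the off-diagonal entries of $F$. For $j\ne j'$, (10) therefore gives $|F_{jj'}|\le\delta\Lambda\sqrt{C_{jj}C_{j'j'}}$.

Let $D$ be the diagonal part of $C$. By (11) and Step 2, every entry of $H=D^{-1/2}CD^{-1/2}-I$ is at most $\delta(pM^5+\Lambda)$ in absolute value. Hence $\|H\|_\infty\le\delta M^6=M^{-8}$. Lemma 3 applies and gives

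$$|R(D)_{jj}|\le\rho+\delta/M\qquad\text{for all }j.\tag{14}$$

*Step 4: the hub residuals differ.* Write $D$ in the form (6). By (14), (7), (9) and Lemma 2,

$$2\rho+\frac{2\delta}M\ \ge\ R(D)_{22}-R(D)_{11}\ \ge\ \delta c\Big(6m+\sum_\ell U(y_\ell)\Big).\tag{15}$$

If $c\ge1/2$, the right side is at least $3\delta m$.

Suppose instead that $c<1/2$. Since $U(y)\ge\frac12\min(M,1/y)$, inequality (12) gives

$$c\,U(y_\ell)\ge\frac12\min\big(Mc,\ k^2C_{\ell\ell}\big)\ge\frac{k^2}4\Big(C_{\ell\ell}-\frac{2p}M\Big).$$

Summing over the leaves,

$$c\sum_\ell U(y_\ell)\ge\frac{k^2}{4}\Big(T-2c-\frac{2p^2}{M}\Big)\ge\frac{k^2}{4}(T-2)=\frac{3m}4 .$$

In both cases (15) gives $\rho\ge3\delta m/8-\delta/M$. For large $m$ this exceeds $\delta p/20$, a contradiction. ∎

### 5.5 Proof of Theorem 2

Let $B$ be the orthogonal matrix with columns $b_1,\dots,b_p$. Compute rational vectors $z_i$ with $|z_i-Bx_i|\le\delta^3/2$.

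To put them in general position, replace $z_i$ by $z_i+\epsilon(1,i,\dots,i^{p-1})^T$. The determinant of any $p$ of these vectors is a polynomial in $\epsilon$. Its leading coefficient is a nonzero Vandermonde determinant, and all its coefficients have polynomial bit length. By Cauchy's root bound, we can choose $\epsilon=2^{-\mathrm{poly}(p)}$ so that none of these determinants vanishes and $|z_i-Bx_i|\le\delta^3$ still holds.

Output the samples $z_i$ and the threshold $t=K\delta/(k^2T)$. With $\tilde x_i=B^Tz_i$, the residual of these samples at $C$ is $B\tilde R(B^TCB)B^T$.

In a yes-instance, take $D$ from Lemma 4. By (A2) and $2k^2\le\kappa$, the matrix $BDB^T/T$ belongs to $\mathcal S^\kappa$ and has unit trace. By homogeneity, $\mathrm{GMM}_\infty(\mathcal S^\kappa)\le t$.

In a no-instance, (A1) allows us to apply Lemma 5 to $T\,B^TCB$ for every $C\in\mathcal S_1$. Hence

$$\mathrm{GMM}_\infty(\mathcal S)\ge\frac{\delta p}{20T}=\frac{k^2p\,t}{20K}>\frac{\kappa p\,t}{160K}.$$

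The construction takes polynomial time because $\kappa$ is polynomially bounded. Lemma 1 completes the proof, with $c_0=1/(160K)$. ∎

## 6. Discussion

For admissible structures with polynomially bounded condition number $\kappa\ge2$, the best polynomial-time approximation ratio for GMM has order $\kappa p/\|I\|$ unless P = NP, and COCA attains it. The difficulty comes from the moment objective itself. It is present even for diagonal and circulant matrices, where Tyler's likelihood is geodesically convex [7].

These are worst-case statements about optimization. They do not bound the statistical error of COCA, and they do not exclude solving GMM on typical elliptical samples. The number of samples in the reduction is a polynomial of large degree, which we have not tried to reduce.

Several questions remain open here. We have not determined the best constant $c_0$, and for the nuclear norm the lower bound is informative only when $\kappa>1/c_0$. We have treated real data and norms that do not depend on the data. Finally, the low rank plus noise model of [1] is covered by Theorem 1 but is not admissible, so its complexity is not settled by Theorem 2.
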